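# AN EXPLICIT SOLUTION FOR SUMS OF A FEW LINEAR RATIOS UNDER INTERVAL CONSTRAINTS OF NEARLY FULL ROW RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes and Cooper explicitly maximized one linear ratio under interval constraints of full row rank. We extend their solution to a sum of $p\ge2$ ratios and a matrix of rank $n$ with $n+k$ rows, where $p$ and $k$ are fixed. Denominators may vanish or change sign. From canonical form, the problem is reduced in $O(n^{2p+k-2}\log^2 n)$ arithmetic operations to $O(n^{2p+k-2})$ problems of bounded size. For two ratios these are solved by a formula, followed by a limit when a denominator vanishes. The exponent is one less than that of zonotope face enumeration. It is the right exponent for listing optimal solutions, since there can be $\Omega(n^{2p+k-2})$ isolated ones. For two ratios and full row rank, the exponent 2 is also optimal for finding the value alone, unless the $(\min,+)$-convolution conjecture fails.

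## I. Introduction:

Sums of linear ratios arise when several rates are combined in one criterion, as in shipping problems with several stages or returns under several scenarios. See Almogy and Levin [1] and the survey of Schaible and Shi [19].

One ratio can be reduced to linear programming [6]. Under interval constraints of full row rank, Charnes and Cooper [7] solved the problem, singular cases included, by sorting coefficients and scanning them once. For positive denominators, median finding gives linear time [10]. Two ratios over a general polytope are already NP-hard [13]. Parametric simplex methods are available for that case [4], [12], and there are approximation schemes for a fixed number of positive ratios [15].

We consider the problem

$$\text{maximize } R=\sum_{j=1}^pR_j,\quad R_j=\frac{N_j(x)}{D_j(x)},\qquad\text{subject to } a\le Ax\le b. \tag{1.1}$$

Here $N_j,D_j$ are affine, $a,b$ are finite, and $A$ has rank $n$ and $n+k$ rows. The case of [7] is $p=1$, $k=0$. Let $R^*$ be the supremum over the feasible points at which no denominator vanishes. We assume that such a point exists.

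Take $n$ independent rows of $Ax$ as coordinates $y$, and scale their intervals to $[0,1]$. A coordinate whose interval is a point is deleted, which only lowers $n$. Complete $y$ by coordinates $z$ along the kernel of $A$. In this canonical form $z$ is arbitrary and $y$ ranges over

$$S=\{y\in B:\ a_l\le G_l(y)\le b_l,\ l=1,\dots,k\},\qquad B=[0,1]^n, \tag{1.2}$$

with $G_l$ affine. We count arithmetic operations and comparisons from this form onward, apart from inspecting the coefficients of $z$. Throughout, $p$ and $k$ are fixed, implied constants depend on them, and

$$h=2p+k-2. \tag{1.3}$$

**Theorem 1.** *Let $p\ge2$, let $z$ be absent from the ratios, and let every $D_j$ be positive on $S$. In $O(n^h\log^2n)$ operations one can list $O(n^h)$ faces of $S$, each of dimension at most $p-1$, such that for every $y\in S$ some point $y'$ on a listed face satisfies*

$$R_j(y')=R_j(y)\quad(j<p),\qquad R_p(y')\ge R_p(y). \tag{1.4}$$

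A face is recorded by its $O(1)$ free coordinates and the restrictions of the data to them. Its other coordinates can be recovered in $O(n\log n)$ operations.

**Theorem 2.** *Let $p\ge2$, with no assumption on $z$ or on the signs of the denominators. In $O(n^h\log^2n)$ operations one can either conclude that $R^*=\infty$ or reduce (1.1) to one problem of bounded size, on a polytope of dimension at most $p-1$. Its value is $R^*$, except that with vanishing denominators it contains a parameter $\eta>0$ and its value tends to $R^*$ as $\eta\downarrow0$. For $p=2$ it is solved by comparing two end points with the solution of (3.4).*

**Theorem 3.**

*(a) Under the hypotheses of Theorem 1, if the set of optimal points in $S$ is finite, it has $O(n^h)$ elements. For each positive multiple $n$ of $h$ there is such an instance with more than $(n/h)^h$ optimal points. For that instance, every list of faces of dimension at most $p-1$ satisfying (1.4) has $\Omega(n^h)$ members.*

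*(b) Let $p=2$, $k=0$, with positive denominators and integer coefficients of at most $L$ bits in canonical form. If "$R^*>0$" can be decided in time $n^{2-\delta}L^{O(1)}$ for some $\delta>0$, then the $(\min,+)$-convolution conjecture is false.*

The closest exact method known to us enumerates the faces of the image of $B$ under all the functions involved. See Onn and Rothblum [16] for convex objectives, and Hladík, Černý and Rada [11] for indefinite quadratic ones. For (1.1) the image is a zonotope of dimension up to $2p+k$, with $O(n^{h+1})$ faces. We save a factor $n$ because the relevant multipliers lie on a convex surface. Counting along such a surface is familiar from zone theorems [2]. The reduction to faces of dimension $p-1$ is the device underlying [4] and [12].

Section II disposes of bisignant denominators, that is, those taking both signs. Section III treats the unisignant case in algorithmic format, and section IV returns to $z$. The examples of section V establish Theorem 3.

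## II. Bisignant Denominators:

Let $T$ be the feasible set in the variables $(y,z)$. First add together any ratios whose denominators are proportional on $T$. Then remove any ratio that is constant on $T$, restoring the constant at the end. We call the result *reduced*.

These changes preserve the supremum. Indeed, the original domain is dense in $T$ and lies in the new domain, on which the new objective is continuous. If no ratio remains, we are done.

For fixed $k$, a linear function can be optimized over (1.2) in $O(n)$ operations [14]. Two such optimizations give the range of an affine function on $S$, and in particular decide whether it vanishes there. A possible constant of proportionality can be read off at one point where the denominator is nonzero. Thus $O(n)$ operations reduce the problem and determine the signs taken by each denominator.

**Lemma 1.** *If a reduced problem has a bisignant denominator, then $R^*=\infty$.*

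*Proof.* Let $D_1$ be bisignant. Its zero set $Z$ in the affine hull of $T$ is a hyperplane meeting the relative interior of $T$. An affine function that vanishes on $Z$ is a multiple of $D_1$ on that hull. Hence none of $N_1,D_2,\dots,D_p$ vanishes identically on $Z$.

Choose a point of $Z$ in the relative interior of $T$ at which all these functions are nonzero. Approach it from the side on which $D_1$ has the sign of $N_1$. Then $R_1\to\infty$ while the other ratios remain bounded. ∎

## III. Unisignant Denominators:

Assume that $z$ does not occur in the ratios. Changing the signs of numerator and denominator together, we may take $D_j\ge0$ on $S$. We begin with the case in which every $D_j$ is positive on $S$. If reduction has lowered $p$, we retain the original value of $h$.

### Step 1. The multipliers

A *pattern* selects, for each $l$, either $G_l-a_l$, or $G_l-b_l$, or nothing. We perform the following construction for each of the $3^k$ patterns. Denote the selected functions by $E_l$. From among

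$$D_1,\dots,D_p,\quad N_1,\dots,N_{p-1},\quad\text{and the }E_l,$$

choose a basis $f_1,\dots,f_e$ of their span as affine functions on $\mathbb R^n$. Then $1\le e\le h+1$.

To remove degeneracy we use a symbolic perturbation, as in [5] and [9]:

$$N_p^\varepsilon=N_p+\varepsilon+\sum_{i=1}^n\varepsilon^{i+1}y_i .$$

For $\omega\in\mathbb R^e$ write

$$W(y,\omega)=N_p^\varepsilon(y)+\sum_{t=1}^e\omega_tf_t(y)=w_0(\omega)+\sum_{i=1}^nw_i(\omega)y_i, \tag{3.1}$$

and put

$$H(\omega)=\max_{y\in B}W(y,\omega)=w_0+\sum_{i=1}^n\max(w_i,0),\qquad K=\{\omega:H(\omega)\le0\}. \tag{3.2}$$

The maximum is attained exactly on the face $F(\omega)$ of $B$ given by $y_i=1$ when $w_i>0$ and $y_i=0$ when $w_i<0$.

The polyhedron $K$ is defined by the inequalities $W(v,\omega)\le0$, $v\in\{0,1\}^n$. It contains no line, because the $f_t$ are independent.

**Lemma 2.** *For all sufficiently small $\varepsilon>0$ the following hold.*

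*(a) Let $v\in\{0,1\}^n$. If some of the functions $W(v,\cdot),w_1,\dots,w_n$ have a common zero, their gradients are independent.*

*(b) The vertices of $K$ are the end points of its intersections with the lines*
$$L_I=\{\omega:w_i(\omega)=0,\ i\in I\},\qquad I\subseteq\{1,\dots,n\},\quad |I|=e-1.$$
*Exactly $e-1$ of $w_1,\dots,w_n$ vanish at each vertex, and there are at most $2\binom n{e-1}$ vertices.*

*Proof.* The gradients do not depend on $\varepsilon$. A dependence among them gives a nontrivial combination $\alpha W(v,\cdot)+\sum\beta_iw_i$ that is constant in $\omega$. This constant is a nonzero polynomial in $\varepsilon$: its coefficient of $\varepsilon$ is $\alpha$, and if $\alpha=0$ its coefficient of $\varepsilon^{i+1}$ is $\beta_i$. So for small $\varepsilon$ there is no common zero. There are finitely many families to consider, which proves (a).

Suppose $H(\omega)=0$. Let $I$ index the vanishing $w_i$, $i\ge1$, and let $v$ be a vertex of $F(\omega)$. The gradients of the active inequalities span the same space as those of $W(v,\cdot)$ and the $w_i$, $i\in I$. By (a) their rank is $|I|+1$. Hence $\omega$ is a vertex exactly when $|I|=e-1$. A vertex on $L_I$ is an end point of $K\cap L_I$, and every such end point has $H=0$. This proves (b). ∎

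Our list consists of all faces of dimension at most $p-1$ of the polytopes $S\cap F(\omega)$, taken over all patterns and all vertices $\omega$ of $K$. Each such polytope is a face of $S$ described by at most $h$ variables and $2h+2k$ inequalities. The list therefore has $O(n^h)$ members. It is the same for all sufficiently small $\varepsilon$, being determined by the signs of finitely many polynomials in $\varepsilon$.

**Lemma 3.** *The list satisfies (1.4).*

*Proof.* Given $y\in S$, set $u_j=R_j(y)$ for $j<p$, and let

$$S_u=S\cap\{N_j-u_jD_j=0,\ j<p\}.$$

The ratio $N_p^\varepsilon/D_p$ attains its maximum $u_p$ over $S_u$ at a vertex $y'$. The smallest face of $S$ containing $y'$ has dimension at most $p-1$, since otherwise the $p-1$ equations would leave a segment through $y'$.

The point $y'$ also maximizes $N_p^\varepsilon-u_pD_p$ over $S_u$, with value zero. Choose the pattern of the rows that are tight at $y'$. Linear programming duality gives multipliers for which

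$$N_p^\varepsilon-u_pD_p+\sum_{j<p}\lambda_j(N_j-u_jD_j)+\sum_l\mu_lE_l$$

is maximized over $B$ at $y'$, again with value zero. Thus $K\cap\{W(y',\cdot)=0\}$ is a nonempty face of $K$. It contains a vertex $\omega$, and then $y'\in F(\omega)$. So $y'$ lies on a listed face.

This gives (1.4) with $N_p^\varepsilon$ in place of $N_p$. The union of the listed faces is compact, so we may let $\varepsilon\downarrow0$ along a convergent subsequence. ∎

### Step 2. The scan

Along a line $L_I$, with parameter $u$, (3.1) takes the form

$$W=(c_0-ud_0)+\sum_{i\notin I}(c_i-ud_i)y_i .$$

Replace $y_i$ by $1-y_i$ wherever $d_i<0$. Where $d_i=0$, fix $y_i$ according to the sign of $c_i$ and absorb its contribution into $c_0$. Number the remaining $m$ variables so that the quotients $\gamma_i=c_i/d_i$ decrease, and put $\gamma_0=\infty$, $\gamma_{m+1}=-\infty$.

For $\gamma_{s+1}<u<\gamma_s$, the maximum of $W$ is obtained by setting just the first $s$ variables to 1. By Lemma 2(a), the $\gamma_i$ are distinct, and $H$ vanishes neither at one of them nor on an interval. The vertices of $K$ on $L_I$ are consequently given by

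$$u^s=\frac{c_0+c_1+\dots+c_s}{d_0+d_1+\dots+d_s},\qquad \gamma_{s+1}<u^s<\gamma_s, \tag{3.3}$$

where the denominator must be nonzero. At most two indices $s$ qualify. The corresponding face of $B$ has the coordinates in $I$ free, the first $s$ sorted coordinates equal to 1, and the other sorted coordinates equal to 0.

For $p=1$, $k=0$, the set $I$ is empty and (3.3) is the rule of [7].

The perturbation adds only constant cost to each sign test, here and in the walk of Step 3. There are two kinds of test.

1. A test involving only gradients and a bounded number of the $w_i$, $i\ge1$, asks for the sign of a polynomial in $\varepsilon$ with $O(1)$ terms.
2. The other tests ask for the sign of $W(v,\omega)$ at a point determined by a bounded number of these $w_i$. Such a point is $\omega^0+O(\varepsilon^2)$, so $W(v,\omega)$ equals its unperturbed value plus $\varepsilon+O(\varepsilon^2)$. The unperturbed value decides the sign, with zero counted as positive.

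We maintain the unperturbed values of all $N_j,D_j,G_l$ at $v$, at constant cost when one coordinate of $v$ changes. These values serve for the second kind of test, and they also give the restricted data on each face.

A scan thus costs $O(n\log n)$. If $e\le h$, scanning every line costs $O(n^h\log n)$, which is within our bound.

### Step 3. Sharing the scans

There remains $e=h+1\ge3$. In this case the pattern selects a function for every one of the $k$ rows.

*A first vertex.* The set $\{y\in B:E_l(y)=0\text{ for all }l\}$ lies in $S$, so either it is empty or $D_p$ is positive on it. By duality, some combination $g=\theta D_p+\sum\mu_lE_l$ is positive throughout $B$.

To find one, maximize $\min_Bg$ over $|\theta|,|\mu_l|\le1$. This function is piecewise linear with at most $n$ breaking hyperplanes. It suffices to evaluate it at the $O(n^{k+1})$ points determined by those hyperplanes and the bounds. The cost is $O(n^{k+2})=O(n^h)$.

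Now $N_p-Mg\le-1$ on $B$ for $M=(1+|\max_BN_p|)/\min_Bg$. This supplies a point $\omega^0\in K$. For a vertex $v$ of $F(\omega^0)$, the polyhedron

$$\{\omega:\ W(v,\omega)\le0,\ (2v_i-1)w_i(\omega)\ge0,\ i=1,\dots,n\}$$

contains $\omega^0$ and lies in $K$. At most $e$ moves, each preserving the tight inequalities and making another one tight, lead to one of its vertices. They take $O(n)$ operations. Only constant terms contain $\varepsilon$, so carrying the full polynomials raises this to $O(n^2)$.

At the point reached, at least $e-1$ of the $w_i$ vanish. We therefore have a line $L_I$ meeting $K$, and its scan gives a vertex of $K$.

*All vertices in a plane.* Suppose a vertex on $L_I$ is known. Delete one index from $I$ to obtain $J$, and let $L_J$ be the plane on which the $w_i$, $i\in J$, vanish. By Lemma 2(a), $H$ takes negative values in this plane near the vertex. Hence $K\cap L_J$ is a two-dimensional convex polygon, possibly unbounded, whose boundary is the zero set of $H$. It has at most $2n$ vertices.

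Recover the starting face by one scan, and choose a vertex $v$ of that face with $v_i=0$ for $i\in J$. On the cell

$$\Pi_v=\{\omega\in L_J:(2v_i-1)w_i(\omega)\ge0,\ i\notin J\}$$

we have $H=W(v,\cdot)$. The line $W(v,\cdot)=0$ meets $\Pi_v$ in a segment or ray issuing from the present vertex. At the other end of a segment exactly one $w_i$, $i\notin J$, vanishes. Record that vertex, change $v_i$, and continue. Stop on returning to the start or reaching a ray. The two initial choices of $v$ give the two directions of travel, so the whole boundary is traced.

Each move replaces one half-plane of $\Pi_v$ by its opposite. Overmars and van Leeuwen [17] maintain the boundary of an intersection of $n$ half-planes in search trees, at cost $O(\log^2n)$ per insertion or deletion. The updates use tests of the first kind. Intersecting the boundary with our line is a binary search using slopes and tests of the second kind. Thus one plane costs $O(n\log^2n)$.

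*All vertices.* Whenever a vertex is found, process each of its $e-1$ planes that has not yet been processed. By the rank calculation in Lemma 2, every edge of $K$ at that vertex lies in one of these planes. The vertices and bounded edges of a polyhedron without lines form a connected graph, so every vertex is reached.

There are $O(n^{e-2})$ planes, and the total cost is $O(n^h\log^2n)$. This proves Theorem 1.

### Step 4. Evaluation

By (1.4), some listed face contains a maximizer of $R$.

For $p=2$ the faces are points and segments. On a segment with affine parameter $t\in[0,1]$, the numbers $\Delta_j=N_j'D_j-N_jD_j'$ are constants, and

$$R'=\Delta_1/D_1^2+\Delta_2/D_2^2 .$$

The end points suffice unless $\Delta_1\Delta_2<0$. In that case we also consider the solution of $\sqrt{|\Delta_1|}\,D_2=\sqrt{|\Delta_2|}\,D_1$, namely

$$t=\frac{\sqrt{|\Delta_2|}\,D_1(0)-\sqrt{|\Delta_1|}\,D_2(0)}{\sqrt{|\Delta_1|}\,D_2'-\sqrt{|\Delta_2|}\,D_1'}, \tag{3.4}$$

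if it lies in $[0,1]$. When the denominator of (3.4) is zero, $R$ is monotone or constant and the end points again suffice.

For any fixed $p$ and $k$, the assertion that one face has a larger optimal value than another is a first-order formula of bounded size in their $O(1)$ coefficients. By Tarski's quantifier elimination theorem [3], it is equivalent to a fixed Boolean combination of polynomial inequalities. A best face is therefore selected in $O(n^h)$ operations.

### Vanishing denominators

Now suppose only that $D_j\ge0$ on $S$. Average one maximizer of each $D_j$ to obtain $y^\circ\in S$ at which all denominators are positive. For $\eta>0$ put

$$R^\eta(y)=\sum_j\frac{N_j(y)+\eta N_j(y^\circ)}{D_j(y)+\eta D_j(y^\circ)}=R\!\left(\frac{y+\eta y^\circ}{1+\eta}\right). \tag{3.5}$$

These denominators are positive on $S$, and $R^\eta\le R^*$. Also $R^\eta(y)\to R(y)$ wherever $R$ is defined. Hence $\max_SR^\eta\to R^*$.

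Perform Steps 1–3 with $\eta$ a symbolic small positive number and $\varepsilon$ infinitely smaller. Only the constant terms of the ratios have changed, so $\eta$ enters (3.1) only through $w_0$. The running sums are affine in $\eta$, and every quantity tested is a rational function of bounded degree in $\eta$. The cost grows by a constant factor.

Since there are finitely many tests, one list is valid for all sufficiently small real $\eta$. Therefore

$$R^*=\max_{F\text{ listed}}\ \lim_{\eta\downarrow0}\ \max_{y\in F}R^\eta(y). \tag{3.6}$$

Each limit exists, possibly infinite, because the inner maximum is a semialgebraic function of $\eta$. Comparing two limits is again a first-order question of bounded size, so a best face is selected as before.

## IV. R(y,z):

We return to a reduced problem in which $z$ occurs. A denominator that depends on $z$ is bisignant, and Lemma 1 applies.

Otherwise some coordinate of $z$ occurs in the numerators with coefficients $\alpha_j$, not all zero. Its coefficient in $R$ is

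$$\sum_j\frac{\alpha_j}{D_j(y)}. \tag{4.1}$$

Suppose (4.1) vanished wherever it is defined on $S$. Then the polynomial $\sum_j\alpha_j\prod_{i\ne j}D_i$ would vanish on the affine hull of $S$. The denominators are pairwise nonproportional there. So each nonconstant $D_j$ has a zero in that hull at which no other denominator vanishes, and evaluation at this zero gives $\alpha_j=0$. At most one denominator is constant, and its coefficient must then be zero too. This is a contradiction.

Thus (4.1) is nonzero at some admissible $y$, and the free coordinate gives $R^*=\infty$. This completes the proof of Theorem 2.

## V. Examples:

The examples use a path that sweeps repeatedly through one set of positions. That idea comes from Eppstein's "Ukrainian Easter egg" zonotope and its extension by Rörig, Witte and Ziegler [18]. Iterated tent maps were used to represent the square function by Yarotsky [20]. We need identities that make all the resulting optima exactly equal.

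For a vector $t$ with entries in $[0,1]$, let $\sigma(t)=\sum t_i$ and $\rho(t)=t_1-t_2+t_3-\cdots$. Define

$$C(t)=\sum_it_i(1-t_i)+2\sum_{i<j}t_j(1-t_i)=\sum_j(2j-1)t_j-\sigma^2, \tag{5.1}$$

$$Y(t)=4\sum_{i<j,\ j-i\text{ odd}}t_j(1-t_i)=4\sum_j\lfloor j/2\rfloor t_j-\sigma^2+\rho^2. \tag{5.2}$$

Both are nonnegative. The zeros of $C$ are the vectors $(1,\dots,1,0,\dots,0)$. The zeros of $Y$ are the vectors $(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$. A zero of $Y$ is determined by $\sigma$, and it has $\rho=\psi(\sigma)$, where $\psi$ is the distance to the nearest even integer.

### Many optimal solutions

Take $k+2$ blocks $t^0,\dots,t^{k+1}$ of $q$ variables each, with sums $\sigma_l$ and alternating sums $\rho_l$. Impose the $k$ additional rows

$$\sigma_{l+1}=q\rho_l,\qquad l=0,\dots,k-1. \tag{5.3}$$

Consider the nonnegative function

$$\Phi=\sum_{l=0}^kq^{-2l}Y(t^l)+\tfrac34q^{-2k-2}C(t^{k+1})+3q^{-2k}\Big(\rho_k-\frac{\sigma_{k+1}}q\Big)^2 .$$

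Under (5.3) the squares in the first sum telescope. Using

$$\rho^2-\tfrac34s^2+3(\rho-s)^2=(2\rho-\tfrac32s)^2,$$

we obtain

$$\Phi=\Lambda-\sigma_0^2+\tau^2,\qquad \tau=q^{-k}\Big(2\rho_k-\frac{3\sigma_{k+1}}{2q}\Big), \tag{5.4}$$

with $\Lambda$ linear. Put $\ell=\sigma_0-\tau$, $D=\sigma_0+\tau+M$ and $N=-\Lambda-M\ell$, where $M$ makes $D$ positive on the box. Then, on the feasible set,

$$\frac ND+\ell=-\frac\Phi D. \tag{5.5}$$

The function $\Phi$ vanishes exactly when the first $k+1$ blocks are zeros of $Y$, the last is a zero of $C$, and $\sigma_{l+1}=q\psi(\sigma_l)$ for $l=0,\dots,k$. Thus $\sigma_0\in[0,q]$ determines the point, and the sole restriction is that $\sigma_{k+1}$ be an integer. Since $\sigma_{k+1}\equiv\pm q^{k+1}\sigma_0\pmod1$, the function (5.5) has exactly $q^{k+2}+1$ maximizers.

At these points $\tau=\sigma_{k+1}/(2q^{k+1})$, which is a $\tfrac12$-Lipschitz function of $\sigma_0$. Hence $N/D=-\ell$ takes a different value at each of them.

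Now adjoin $p-2$ further copies on new variables, each built with $k=0$. Let $R_1,\dots,R_{p-1}$ be the fractions $N/D$ of the copies. Let $R_p$ be the sum of their linear terms, with denominator 1. There are $n=hq$ variables and $k$ additional rows, and the number of optimal points is

$$(q^{k+2}+1)(q^2+1)^{p-2}>q^h. \tag{5.6}$$

These points have distinct vectors $(R_1,\dots,R_{p-1})$, so a list satisfying (1.4) must cover them all. Each is determined by specifying which coordinates are 0, which are 1, and which are fractional, as one sees by working backward from the last block. On a face of $S$ of dimension at most $p-1$, all but at most $p-1+k$ coordinates are fixed at 0 or 1. Such a face therefore contains at most $3^{p-1+k}$ optimal points, and the list has $\Omega(n^h)$ members.

For the upper bound, consider any instance of Theorem 1 with finitely many optimal points, and let $y$ be one. The points of $S$ with the same ratios as $y$ form a convex set of optimal points, so this set is $\{y\}$. By (1.4), $y$ lies on a listed face. The optimal points on one face form a semialgebraic set described by a bounded number of polynomials of bounded degree in a bounded number of variables. Such a set has $O(1)$ connected components [3]. This proves Theorem 3(a).

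As a numerical illustration, take $p=2$, $k=0$, $q=2$ and $M=3$. Four times (5.5) is

$$\frac{48y_1-208y_2-39y_3-45y_4}{12+12y_1-4y_2-3y_3-3y_4}+(-4y_1+12y_2+3y_3+3y_4).$$

Its maximum on $[0,1]^4$ is zero, attained exactly at

$$(0,0,0,0),\quad(\tfrac12,0,1,0),\quad(1,0,1,1),\quad(1,\tfrac12,1,0),\quad(1,1,0,0).$$

On the edge $(t,0,1,0)$ we have $D_1=9+12t$, $D_2=1$, $\Delta_1=900$ and $\Delta_2=-4$. Formula (3.4) gives $t=(18-30)/(-24)=\tfrac12$.

### Finding the value alone

Let $r,r',r''$ be integer sequences indexed by $0,\dots,q-1$, where $q\ge2$, with entries of absolute value at most $\Gamma\ge1$. Consider the question whether

$$r_i+r'_j>r''_{i+j}\quad\text{for some } i,j \text{ with } i+j<q. \tag{5.7}$$

The $(\min,+)$-convolution conjecture asserts that this convolution cannot be computed in time $q^{2-\delta}(\log q\Gamma)^{O(1)}$ for any $\delta>0$. By Cygan, Mucha, Węgrzycki and Włodarczyk [8], an algorithm for (5.7) with a bound of that form would refute the conjecture.

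Use one block $t$ of $2q$ variables, with sums $\sigma,\rho$, and three blocks $t^1,t^2,t^3$ of $q-1$ variables, with sums $s_1,s_2,s_3$. For $\xi=(\sigma,\rho,s_1,s_2,s_3)$ define

$$Q(\xi)=\rho^2-\sigma^2-\kappa(s_1^2+s_2^2+s_3^2),\qquad\kappa=\frac2{4q^2-2q+1},$$

and write $Q(\cdot,\cdot)$ for the associated bilinear form. Let $V$ be the plane

$$s_1=(\sigma-\rho)/2,\qquad s_2=q\rho,\qquad s_3=s_1+s_2 .$$

It has the basis $\xi_0=(0,2,-1,2q,2q-1)$, $\xi_1=(2,0,1,0,1)$, for which

$$Q(\xi_0)=0,\qquad Q(\xi_0,\xi_1)=-2\kappa(q-1)\ne0 .$$

So on $V$ the form $Q$ is a product of two independent rational linear forms. As $Q$ has only one positive square, it is negative definite on the $Q$-orthogonal complement of $V$.

Let $\pi$ be the $Q$-orthogonal projection onto $V$, and put

$$\Psi(\xi)=-Q(\xi-\pi\xi)=Q(\pi\xi)-Q(\xi).$$

The vector $\nu=(0,0,1,1,-1)$ lies in the complement, with $Q(\nu)=-3\kappa$ and $Q(\nu,\xi)=-\kappa(s_1+s_2-s_3)$. The Cauchy–Schwarz inequality on the complement gives

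$$\Psi(\xi)\ge\frac\kappa3(s_1+s_2-s_3)^2. \tag{5.8}$$

Let $U$ be the affine function of $t^1,t^2,t^3$ that equals $r_i+r'_j-r''_l$ at the zeros of $C$ with sums $i,j,l$. Its coefficients are, up to sign, successive differences of the sequences, so $|U|\le6q\Gamma$ on the box. Set

$$\Theta=\frac{\kappa U}{18q\Gamma}-Y(t)-\kappa\sum_{l=1}^3C(t^l)-\Psi(\xi).$$

If $i,j$ satisfy (5.7), take the three blocks to be the zeros of $C$ with sums $i,j,i+j$. Let $t$ consist of $2i$ ones, then $j/q$, then zeros. We have $\xi\in V$ and $\Theta>0$.

Suppose instead that (5.7) fails. By (5.8),

$$\frac\Theta\kappa\le\frac U{18q\Gamma}-\sum_{l=1}^3C(t^l)-\frac13(s_1+s_2-s_3)^2 .$$

The right side is convex, since its quadratic part is $\sum s_l^2-\frac13(s_1+s_2-s_3)^2\ge0$. It is therefore maximized at a 0–1 point. There the subtracted terms total either zero or at least $\frac13$. In the first case $U\le0$, and in the second we use $U/(18q\Gamma)\le\frac13$. Thus $\Theta\le0$ throughout the box.

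By (5.1) and (5.2), the quadratic part of $\Theta$ is $-Q(\pi\xi)$. Hence $\Theta=\Lambda+\ell\ell'$ with $\Lambda$ affine and $\ell,\ell'$ linear. Choose an integer $M$ just large enough that $\ell'+M>0$ on the box. Then

$$\frac{\Lambda-M\ell}{\ell'+M}+\ell=\frac\Theta{\ell'+M}$$

has a positive maximum exactly when (5.7) holds. This is a sum of two ratios in $5q-3$ variables, constructed in $O(q)$ arithmetic operations. After clearing the rational coefficients, its data are integers of $O(\log q\Gamma)$ bits. This proves Theorem 3(b).

## Conclusion:

The scan of Charnes and Cooper extends to a fixed number of ratios and surplus rows, because each vertex of the multiplier polyhedron is found by one such scan. By (1.4), the resulting list serves other criteria as well. With positive denominators it represents every efficient vector of ratios, and it contains a maximizer of any continuous function of the ratios that is nondecreasing in the last one, such as their minimum.

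The order of the list is best possible for every fixed $p\ge2$ and $k\ge0$. For the value alone we have a matching exponent only when $p=2$, $k=0$, and only conditionally. Whether the value can be found with a smaller exponent in the other cases remains open.

## ADDENDUM

The table summarizes the solution of a reduced problem. The first applicable row is to be used.

| Situation | $R^*$ |
|---|---|
| Some denominator is bisignant | $\infty$ |
| Some numerator depends on $z$ | $\infty$ |
| All denominators are positive | Largest value on the faces obtained from (3.3); for $p=2$, use end points and (3.4) |
| Denominators are nonnegative and some vanish | The same rule applied to (3.5), followed by the limit (3.6) |
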